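# The Global Oracle Property of the Strong Heredity Interaction Model

Claude

*Autonomous unpublished manuscript*

The strong heredity interaction model (SHIM) of Choi, Li, and Zhu (2010) selects main effects and interactions by minimizing a nonconvex criterion. Its oracle property is known for some local minimizer when the number of predictors is $p=o(n^{1/10})$. We prove it for the global minimizer, in canonical generalized linear models with a well-conditioned fixed design, under regularity conditions that are automatic for Gaussian responses. In the Gaussian linear model, with the original least squares weights and nonzero coefficients bounded away from zero, the growth condition becomes $p^3(\log p)^2/n\to0$, and this condition is necessary in the worst case. Under it, the original algorithm, suitably tuned and started at least squares, converges to the global minimizer with probability tending to one. For the same model and weights we find the exact worst-case signal requirement, which can be polynomially larger for the global minimizer than for a local one. Under a restricted eigenvalue condition and with suitable pilot weights, the global result for linear models extends to exponentially many predictors and to interactions far smaller than $\sqrt{\log p/n}$.

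KEY WORDS: Adaptive weights; Global minimizer; Heredity; Nonconvex penalty.

## 1. INTRODUCTION

Suppose that a response and $p$ predictors are recorded on $n$ units, and that the response depends on the predictors through

$$\eta(\mathbf x)=\beta_0+\sum_j\beta_jx_j+\sum_{j<k}\alpha_{jk}x_jx_k.\tag{1}$$

The model obeys strong heredity if $\alpha_{jk}\ne0$ only when $\beta_j\ne0$ and $\beta_k\neq0$. Choi, Li, and Zhu (2010), hereafter CLZ, build in this constraint by writing $\alpha_{jk}=\gamma_{jk}\beta_j\beta_k$ and placing weighted $L_1$ penalties on $\beta$ and $\gamma$. Their main result, Theorem 3, assumes that the number of terms $q\approx p^2/2$ satisfies $q^5/n\to0$. It concludes that some local minimizer has the oracle property of Fan and Li (2001).

This leaves two questions. The first is whether that local minimizer is the global one, and whether the algorithm finds it. CLZ raise this question and offer numerical evidence. The second is how many predictors the method can handle.

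We know of no later answer to either question. The range $p=o(n^{1/10})$ is the one quoted by Fan et al. (2016), and the extension of SHIM by Bhatnagar et al. (2023) again concerns a local minimizer. High-dimensional theory has instead been developed for other hereditary procedures: convex penalties (Radchenko and James 2010; Zhao and Leng 2016; She, Wang, and Jiang 2018), two-stage selection (Hao, Feng, and Zhang 2018), and an $L_0$ penalty (Zhang 2024). For separable folded concave penalties, global or computable solutions are known to equal the oracle estimator (Zhang and Zhang 2012; Fan, Xue, and Zou 2014; Loh and Wainwright 2017). Those results ignore heredity and require every active coefficient to be at least of order $\sqrt{\log p/n}$. They do not cover SHIM, whose penalty terms $|\alpha_{jk}|/|\beta_j\beta_k|$ are singular and not separable.

In this paper we answer both questions. Suppose that $s$ predictors are active, each takes part in at most $d$ interactions, and the smallest nonzero coefficient has size $\tau$. Take a Gaussian linear model with a well-conditioned design and the least squares weights of CLZ. With proper tuning, the oracle property holds

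$$\text{for a local minimizer if}\qquad n\tau^2\gg s\,(d\log s+\log p)^2,\tag{2}$$

$$\text{for the global minimizer if}\qquad n\tau^2\gg s\,\{d\log s+(p^2d)^{1/3}\}^2.\tag{3}$$

When $n\tau^2\gg\log p$ and $4(d+1)\le2s\le p$, both conditions are necessary in the worst case over such models. This is true for every well-conditioned design and every data-driven tuning rule. For coefficients bounded away from zero and unrestricted $s$ and $d$, the condition $q^5/n\to0$ is thus replaced by $q^{3/2}(\log q)^2/n\to0$.

One feature of the penalty explains both thresholds: increasing $|\beta_j|$ makes every interaction of $x_j$ cheaper. For an active predictor, this creates a bias proportional to its number of interactions. For inactive predictors, it means that paying for $p$ main effects gives access to about $p^2/2$ noise terms. A local analysis cannot see the second effect. It is known that a product of penalized factors acts as a concave penalty (Zhou and Zhu 2010; Hoff 2017). Our main technical step controls the case in which many products share their factors.

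Section 2 reviews the model and algorithm. Section 3 states the results, including those for generalized linear models and for $q>n$. Section 4 concludes, and the proofs follow it.

## 2. STRONG HEREDITY INTERACTION MODEL

### 2.1 Model

Let $\phi=(\beta_0,\beta,\alpha)\in\mathbb R^q$, where $q=1+p(p+1)/2$. Let $Z$ be the fixed $n\times q$ matrix of the terms in (1), possibly centered and scaled, with rows $z_l^\top$. The responses $y_l$ are independent, with densities $\exp\{y\eta_l-\psi(\eta_l)\}$ with respect to a fixed measure, where $\eta_l=z_l^\top\phi^*$. The *Gaussian linear model* is the unit-variance case $\psi(\eta)=\eta^2/2$. Put

$$L(\phi)=\frac1n\sum_{l=1}^n\{\psi(z_l^\top\phi)-y_lz_l^\top\phi\}.$$

For $\theta=(\beta_0,\beta,\gamma)$, define $\phi(\theta)$ by $\alpha_{jk}=\gamma_{jk}\beta_j\beta_k$. The SHIM criterion is

$$Q(\theta)=L(\phi(\theta))+\sum_{j=1}^p\lambda_j|\beta_j|+\sum_{j<k}\lambda_{jk}|\gamma_{jk}|.$$

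The weights are positive and may depend on the data. Pairs $e=\{j,k\}$ are unordered.

*Adaptive Weights.* Given a pilot estimate $\tilde\phi$, CLZ follow Zou (2006) and take

$$\lambda_j=\frac{a}{n|\tilde\beta_j|},\qquad \lambda_{jk}=\frac{b\,|\tilde\beta_j\tilde\beta_k|}{n|\tilde\alpha_{jk}|}.\tag{4}$$

Here $a,b>0$ are their tuning parameters $\lambda_\beta,\lambda_\gamma$. Until Section 3.3, $\tilde\phi$ is the maximum likelihood estimate (MLE). Any zero entry of a pilot is replaced by $n^{-2}$, which affects none of our bounds. We write $\tilde\theta$ for the point with $\phi(\tilde\theta)=\tilde\phi$.

### 2.2 Algorithm

One sweep of the CLZ algorithm minimizes $Q$ over the block $\gamma$ and then over each of $\beta_0,\dots,\beta_p$ in turn. With $G=\nabla L(\phi(\theta))$, we call $\theta$ *stationary* if $G_0=0$ and

$$-G_{jk}\beta_j\beta_k\in\lambda_{jk}\,\partial|\gamma_{jk}|,\qquad -G_j-\sum_{k\ne j}G_{jk}\gamma_{jk}\beta_k\in\lambda_j\,\partial|\beta_j|\tag{5}$$

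for all pairs and all $j\ge1$. Local minimizers are stationary, as are points that minimize $Q$ over each block.

## 3. ASYMPTOTIC ORACLE PROPERTY

Section 3.1 treats general weights. Section 3.2 gives the exact conditions for the weights (4). Section 3.3 allows more terms than observations.

### 3.1 Oracle Property With General Weights

*Problem Setup.* Both $n$ and $p$ tend to infinity. We write $u\ll v$ if $u/v\to0$ in probability. "With high probability" means with probability tending to one.

The true parameter obeys strong heredity. Let $V\neq\emptyset$ and $W$ be the sets of active and inactive main effects, let $E$ be the set of active pairs, and let $\mathcal A=\{0\}\cup V\cup E$. Put $s=\max(|V|,2)$. Let $d$ be the maximum degree of the graph $(V,E)$, or 1 if $E$ is empty. Define

$$\tau=\min_{i\in V\cup E}|\phi_i^*|,\qquad \tau_\beta=\min_{j\in V}|\beta_j^*|.$$

The Fisher information is $\mathbf I=\nabla^2L(\phi^*)$, with active block $\mathbf I_{\mathcal A}$. An estimator $\hat\phi=\phi(\hat\theta)$ has the *oracle property* if it satisfies the following.

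- (O1) *Sparsity.* With high probability, $\hat\phi_i=0$ for all $i\notin\mathcal A$.
- (O2) *Consistency.* $\max_{i\in V\cup E}|\hat\phi_i/\phi_i^*-1|\ll1$.
- (O3) *Asymptotic normality.* $\sqrt n\,v_n^\top\mathbf I_{\mathcal A}^{1/2}(\hat\phi_{\mathcal A}-\phi_{\mathcal A}^*)\to_d N(0,1)$ for all nonrandom unit vectors $v_n$.

By the Cramér–Wold device, (O3) covers any fixed number of contrasts. The regularity conditions involve a constant $\kappa\in(0,1)$.

- (C1) $0<\psi''\le\kappa^{-1}$ on $\mathbb R$.
- (C2) The eigenvalues of $\mathbf I$ are at least $\kappa$, and those of $Z^\top Z/n$ are at most $\kappa^{-1}$.
- (C3) $\Gamma q\ll\sqrt n$, where $\Gamma=\sup|\psi'''|\cdot\sup_{\|v\|=1}n^{-1}\sum_l|z_l^\top v|^3$.

In the Gaussian linear model, (C1) and (C3) always hold. For logistic regression satisfying (C2), condition (C3) follows from $q^3\ll n$ if the entries of $Z$ are bounded. It follows from $q^2\ll n$ if the third moments in $\Gamma$ are bounded. The latter is the usual limit for normality of the MLE itself (Portnoy 1988; Lin et al. 2024).

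Let $\phi^o$ be the MLE among vectors supported on $\mathcal A$, and put

$$g=\nabla L(\phi^o),\qquad h_i=|g_i|+n^{-1/2}.$$

**Lemma 1.** Under (C1)–(C3), $\tilde\phi$ and $\phi^o$ exist with high probability, and $\phi^o$ satisfies (O3). There are random variables $\zeta_i\ge1$ with uniformly bounded sub-Gaussian norms such that, with high probability,

$$|\tilde\phi_i-\phi_i^*|+|\phi_i^o-\phi_i^*|+h_i\le\zeta_i/\sqrt n\quad\text{for all }i.$$

Moreover, $\max_j\sum_{k\ne j}\zeta_{jk}^4=O_p(p)$.

*Oracle Property of SHIM.* For $e=\{j,k\}\subset V$, the effective penalty on $\alpha_e$ is $\mu_e=\lambda_e/|\beta_j^*\beta_k^*|$. Define

$$B^2=\sum_{e\in E}\mu_e^2+\sum_{j\in V}\Big(\lambda_j+\sum_{e\in E:\,e\ni j}\frac{\mu_e|\alpha_e^*|}{|\beta_j^*|}\Big)^2,$$

$$\rho=\max_{j\in W}\Big\{\sum_{k\in W\setminus\{j\}}\frac{h_{jk}^{5/2}}{(\lambda_j\lambda_k\lambda_{jk})^{1/2}}+\sum_{k\in V}\frac{h_{jk}^3|\beta_k^*|}{\lambda_j\lambda_{jk}}\Big\}.$$

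The quantity $B$ bounds the bias caused by the penalty. The quantity $\rho$ bounds how much noise can be fitted per unit of penalty paid on inactive main effects. Empty maxima are 0 and empty minima are $\infty$. We use two conditions on the weights:

- (W1) $B\ll n^{-1/2}$.
- (W2) $\min_{j\in W}\lambda_j\gg\sqrt{\log p/n}$ and $\min_{e\subset V,\,e\notin E}\mu_e\gg\sqrt{\log s/n}$.

**Theorem 1 (Global oracle property).** Assume (C1)–(C3), (W1), (W2), and $n\tau^2\gg\log s$.

(a) With high probability $Q$ has a local minimizer $\hat\theta$ with $\|\hat\phi-\phi^o\|\ll n^{-1/2}$, and this estimator has the oracle property.

(b) If also $\rho\ll1$ and $n\tau_\beta^2\gg p$, then with high probability $\hat\theta$ is the unique global minimizer.

(c) Under the assumptions of (b), let $r_n\ll\min(\tau,\ \min_{j\in W}\lambda_j,\ q/\sqrt n)$. With high probability, no stationary point other than $\hat\theta$ satisfies $\|\phi(\theta)-\phi^o\|\le r_n$.

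CLZ state normality for $(\beta,\gamma)$ rather than $(\beta,\alpha)$. The proof gives that version too whenever $\|\alpha^*\|^2\ll n\tau^4$. This holds, for example, if $q\ll n$ and the nonzero coefficients are bounded away from zero and infinity.

The theorem of CLZ places no restriction on $\lambda_{jk}$ when a parent is inactive. These are the pairs that enter $\rho$.

### 3.2 Exact Conditions for the Adaptive Weights

**Theorem 2 (Sufficiency).** Assume (C1)–(C3), use the weights (4), and suppose that

$$a\gg\log p,\qquad b\gg\log s,\qquad s(a+bd)^2\ll n\tau^2.\tag{6}$$

(a) Some local minimizer $\hat\theta$ has the oracle property.

(b) If also $a^2b\gg p^2$, then with high probability $\hat\theta$ is the unique global minimizer.

(c) Suppose that (6) holds with $a=\omega p\log p$ and $b=\omega\log p$, where $1\ll\omega\le p$. With high probability, $\hat\theta$ is the only stationary point with $Q(\theta)\le Q(\tilde\theta)$, and the algorithm started at $\tilde\theta$ converges to it.

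Let $\omega\to\infty$ sufficiently slowly. Under (2), part (a) applies with $a=\omega\log p$ and $b=\omega\log s$. Under (3), part (b) applies with

$$a=\omega(p^2d)^{1/3},\qquad b=\omega\{\log s+(p/d)^{2/3}\}.$$

The next theorem shows that no other tuning does better.

**Theorem 3 (Necessity).** Consider the Gaussian linear model with any design satisfying (C2). Let $d\ge1$, $4(d+1)\le2s\le p$, and $n\tau^2\gg\log p$. Let $|V|=s$, let $E$ consist of $\lfloor s/(2d+2)\rfloor$ disjoint cliques of size $d+1$, and let all active coefficients equal $\tau$. Use the weights (4), where $a$ and $b$ may depend arbitrarily on the data.

(a) If some stationary point has the oracle property, then (2) holds.

(b) If a global minimizer has the oracle property, then (3) holds.

For bounded $s$, a local minimizer therefore needs $\tau\gg(\log p)/\sqrt n$, whereas the global minimizer needs $\tau\gg p^{2/3}/\sqrt n$. For the hardest hereditary models, the two requirements coincide.

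**Corollary 1.** Consider the Gaussian linear model with (C2) and the weights (4), and fix $\tau_0>0$. If

$$p^3(\log p)^2/n\to0,\tag{7}$$

then a single tuning sequence works for all hereditary models with $\tau\ge\tau_0$: the global minimizer has the oracle property, and with high probability the algorithm started at least squares converges to it. If (7) fails, there are such models for which no stationary point has the oracle property, whatever the tuning.

The first assertion follows from Theorem 2(b,c). The second is Theorem 3(a) with $s=\lfloor p/2\rfloor$ and $d=\lfloor s/2\rfloor-1$.

*The Starting Value.* Some restriction on the start is needed. Take the tuning of Corollary 1, an orthonormal design, and all active coefficients equal to 1. Normalize the loss as $L=\frac12\|\phi-\tilde\phi\|^2$, and let $x_j$ have an active interaction. Then $Q\ge1-o_p(1)$ on $\{\beta_j=0\}$. Replacing $\tilde\beta_j$ by $-\tilde\beta_j/4$ in $\tilde\phi$ gives $Q=25/32+o_p(1)$. The minimum over $\{\beta_j\le0\}$ is therefore interior, and it is a local minimizer with a wrong sign.

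*Other Weights.* The limit (7) is specific to the weights (4). In the setting of Corollary 1, take instead

$$\lambda_j=\frac{p(\log p)^2}{n^{3/2}\tilde\beta_j^2},\qquad \lambda_{jk}=\frac{(\log p)^2|\tilde\beta_j\tilde\beta_k|}{n^{3/2}\tilde\alpha_{jk}^2}.$$

Substituting $\max_i\zeta_i=O_p(\sqrt{\log p})$ gives (W2), $\sqrt nB=O_p\{p^{3/2}(\log p)^2/n\}$, and $\rho=O_p\{(\log p)^{-3/4}\}$. Condition (C2) forces $q\le n$, so Theorem 1(b) applies with no further growth condition.

### 3.3 Oracle Property With More Terms Than Observations

We now take the Gaussian linear model with $p$ unrestricted. Let $\mathcal F$ consist of the intercept, $V$, and all pairs within $V$. We replace (C2) by a restricted eigenvalue condition in the style of Bickel, Ritov, and Tsybakov (2009).

- (C4) Each column of $Z$ has squared norm at most $n/\kappa$. Also, $\|Zv\|^2\ge\kappa n\|v\|^2$ whenever $\|v_{\mathcal F^c}\|_1\le\kappa\sqrt{n/\log p}\,\|v\|$.

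**Theorem 4.** In the Gaussian linear model, assume (C4), (W1), (W2), and

$$s^2\ll n,\qquad n\tau^2\gg\log s,\qquad n\tau_\beta^2\gg s\log s,\qquad\|\beta^*\|=O(\sqrt n).$$

Suppose that

$$\Lambda:=\min_{\{j,k\}\not\subset V}\lambda_j\lambda_k\lambda_{jk}\gg(\log p/n)^{3/2}.\tag{8}$$

Then with high probability $Q$ has a unique global minimizer, and it has the oracle property.

**Corollary 2.** In the Gaussian linear model, assume (C4) and $\|\phi^*\|=O(1)$. Suppose that the maximal error of the pilot is $O_p(\sqrt{\log p/n})$ over all terms and $O_p(\sqrt{\log s/n})$ over $\mathcal F$. The conclusion of Theorem 4 holds in each of the following cases.

(a) $n\tau^2\gg s\{nd(\log p)^2\}^{2/3}$, and the weights are (4) with $a=bd=\omega\{nd(\log p)^2\}^{1/3}$, where $\omega\to\infty$ sufficiently slowly.

(b) $n\tau_\beta^2\gg\log p+s\log s$ and $n\tau^2\gg\log s$, and the weights are

$$\lambda_j=n^{-4}+(t_1/|\tilde\beta_j|)^{\log n},\qquad\lambda_{jk}=n^{-4}+(t_2/|\tilde\alpha_{jk}|)^{\log n},$$

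where $\sqrt{\log p/n}\ll t_1\ll\tau_\beta$ and $\sqrt{\log s/n}\ll t_2\ll\tau$.

For an example, let the predictors be independent random signs, with $s^2\ll n$ and $\log p\ll n$. Then (C4) holds with high probability for small $\kappa$, by hypercontractivity and the small-ball method (Koltchinskii and Mendelson 2015). When $\|\phi^*\|=O(1)$, the marginal pilot $Z^\top y/n$ has the required accuracy by Bernstein's inequality.

Part (b) then allows $s=n^{0.45}$ and $\log p=n^{0.5}$, with main effects of size $s^{-1/2}$ and of order $s^2$ interactions of size $1/s$. Here $|\mathcal A|\log p\asymp n^{1.4}$, and the interactions are smaller than $\sqrt{\log p/n}$ by a factor $n^{0.2}$. This lies outside the theory for separable penalties. The weights in (b) nearly threshold the pilot, so the saving has the same source as in two-stage selection (Hao, Feng, and Zhang 2018). Theorem 4 shows that it survives global minimization.

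## 4. CONCLUSION

We have established the oracle property for the global SHIM minimizer and given conditions under which the usual algorithm computes it. For the original weights in the Gaussian linear model, we have determined the exact worst-case conditions.

The results have limits. CLZ allow general likelihoods, whereas we use canonical links with bounded variance and a fixed design. Necessity is proved only for the Gaussian linear model with the weights (4), and we do not claim that (C3) or (8) is optimal. We prove no algorithmic guarantee for $q>n$. Finally, Theorem 3 shows that SHIM with its original weights can need more signal than a separable folded concave penalty, so that gap cannot be closed by a better analysis.

## SUPPLEMENTAL MATERIALS

Constants $c,C>0$ depend only on $\kappa$. Inequalities hold with high probability, and the $o_p(1)$ terms in S.2 and S.5 do not depend on $\theta$.

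### S.1 Proof of Lemma 1

Put $\xi=-\sqrt n\,\nabla L(\phi^*)$ and $R=q/\sqrt n$. For $v\in\mathbb R^q$ and $u_l=z_l^\top v/\sqrt n$,

$$\log \mathrm E\,e^{v^\top\xi}=\sum_l\{\psi(\eta_l+u_l)-\psi(\eta_l)-u_l\psi'(\eta_l)\}.$$

This is at most $\|v\|^2/(2\kappa^2)$, and it differs from $v^\top\mathbf Iv/2$ by at most $\Gamma\|v\|^3/\sqrt n$. Hence $\xi$ is a sub-Gaussian vector, its standardized projections are asymptotically normal, and $\|\xi\|=O_p(\sqrt q)$.

By Hölder's inequality, $\|\nabla^2L(\phi)-\mathbf I\|\le\Gamma\|\phi-\phi^*\|$. For large $n$ we therefore have

$$\nabla^2L\preceq\kappa^{-2}\ \text{ everywhere},\qquad\nabla^2L\succeq\kappa/2\ \text{ within distance }2R\text{ of }\phi^*.\tag{S1}$$

Since $\|\xi\|/\sqrt n\ll R$, convexity shows that $\tilde\phi$ and $\phi^o$ exist and lie within $O_p(\sqrt{q/n})$ of $\phi^*$. At either point,

$$\sqrt n\,\nabla L(\phi)=-\xi+\sqrt n\,\mathbf I(\phi-\phi^*)+r,\qquad\|r\|=O_p(\Gamma q/\sqrt n)=o_p(1).$$

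Thus $\sqrt n(\tilde\phi-\phi^*)$, $\sqrt n(\phi^o-\phi^*)$, and $\sqrt n\,g$ are within Euclidean distance $o_p(1)$ of $M_1\xi$, $M_2\xi$, and $M_3\xi$, for nonrandom matrices of bounded operator norm. The active part of $M_2\xi$ is $\mathbf I_{\mathcal A}^{-1}\xi_{\mathcal A}$, which gives (O3). Take $\zeta_i=2+\sum_m|(M_m\xi)_i|$.

For the last claim, fix $j$ and $m$, and let $X=((M_m\xi)_{jk})_{k\ne j}$. A net argument gives $\mathrm P\{\|X_J\|^2>C(|J|+x)\}\le e^{-x}$ for each index set $J$. Take $x=|J|\log(ep/|J|)+3\log p$ and a union bound over $J$, $j$, and $m$. The $k$th largest squared entry of $X$ is then at most $C\{\log(ep/k)+(\log p)/k\}$. Squaring and summing gives $\sum_kX_k^4\le Cp$. ∎

### S.2 Proof of Theorem 1

By Lemma 1, $\max_{V\cup E}|\phi_i^o/\phi_i^*-1|\ll1$. We may therefore replace $\phi^*$ by $\phi^o$ in the definitions of $\tau,\tau_\beta,\mu_e,B$, and $\rho$. Lemma 1 and (W2) give

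$$\lambda_j\ge8h_j\quad(j\in W),\qquad\mu_e\ge8h_e\quad(e\subset V,\ e\notin E).\tag{S2}$$

For any $\theta$, write $\Delta=\phi(\theta)-\phi^o$, $\pi_j=\lambda_j|\beta_j|$, and $\pi_e=\lambda_e|\gamma_e|$. Split the penalty into

$$P=\sum_{i\in V\cup E}\pi_i,\qquad\Pi_W=\sum_{j\in W}\pi_j,\qquad\Pi_N=\sum_{e\notin E}\pi_e.$$

Let $\theta^o$ be the point supported on $\mathcal A$ with $\phi(\theta^o)=\phi^o$.

*Step 1: The local minimizer.* Let $\mathcal B$ be the set of $\phi$ supported on $\mathcal A$ with $\|\Delta\|\le\min(\tau/8,R)$. On $\mathcal B$ the two parametrizations are smoothly equivalent, and $\pi_e=\lambda_e|\alpha_e|/|\beta_j\beta_k|$. Differentiating in $\phi$ gives $\|\nabla P\|\le2B$ and

$$|v^\top\nabla^2P\,v|\le C\sum_{e=\{j,k\}\in E}\pi_e\Big(\frac{v_e^2}{\alpha_e^2}+\frac{v_j^2}{\beta_j^2}+\frac{v_k^2}{\beta_k^2}\Big)\le\frac{CB}{\tau}\|v\|^2.$$

Since $B\ll\tau$, the function $L+P$ is strongly convex on $\mathcal B$. Because $g_{\mathcal A}=0$, its minimizer $\hat\phi$ satisfies $\frac\kappa4\|\Delta\|^2\le2B\|\Delta\|$. So $\|\hat\phi-\phi^o\|\le CB$, and $\hat\phi$ is interior to $\mathcal B$ and is the only critical point there.

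Let $\hat\theta$ be the corresponding point supported on $\mathcal A$. By (S1), $|G_i|\le h_i$ at $\hat\phi$. By (S2), the derivative of $L(\phi(\theta))$ in each inactive coordinate of $\theta$ is strictly smaller in absolute value than the weight of that coordinate. This remains true near $\hat\theta$, where setting the inactive coordinates to zero can therefore only lower $Q$. Hence $\hat\theta$ is a local minimizer, and (a) follows from Lemma 1.

*Step 2: Open pairs.* Call an inactive pair $e=\{j,k\}$ *open* at $\theta$ if $4h_e|\beta_j\beta_k|>\lambda_e$. Put $\Xi=\sum_{e\text{ open}}h_e^2$. An inactive pair that is not open satisfies $h_e|\alpha_e|\le\pi_e/4$. Therefore

$$\sum_{e\notin E}h_e|\alpha_e|\le\tfrac14\Pi_N+\sqrt\Xi\,\|\Delta\|,\qquad\sum_{j\in W}h_j|\beta_j|\le\tfrac18\Pi_W.\tag{S3}$$

Under the assumptions of (b), we claim that for all $\theta$,

$$\Xi\le o_p(1)\,(\Pi_W+\|\Delta\|^2).\tag{S4}$$

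Let $V^+=\{k\in V:|\Delta_k|>|\beta_k^o|/8\}$, so that $|V^+|\le64\|\Delta\|^2/\tau_\beta^2$. There are four kinds of inactive pairs.

1. By Lemma 1, pairs meeting $V^+$ contribute at most $|V^+|\,O_p(p/n)=o_p(1)\|\Delta\|^2$.
2. By (S2), pairs within $V\setminus V^+$ are not open.
3. If $j\in W$, $k\in V\setminus V^+$, and the pair is open, then
$$h_e^2\le\frac{4h_e^3|\beta_j\beta_k|}{\lambda_e}\le\frac{5h_e^3|\beta_k^o|}{\lambda_j\lambda_e}\,\pi_j.$$
4. If $j,k\in W$ and the pair is open, then
$$h_e^2\le h_e^2\Big(\frac{4h_e\pi_j\pi_k}{\lambda_j\lambda_k\lambda_e}\Big)^{1/2}\le\frac{h_e^{5/2}}{(\lambda_j\lambda_k\lambda_e)^{1/2}}(\pi_j+\pi_k).$$

The last two kinds contribute at most $5\rho\Pi_W$, which proves (S4).

*Step 3: A criterion for $\theta=\hat\theta$.* Suppose that a stationary point satisfies

$$\|\Delta\|^2+\Pi_W\le C(B^2+\Xi).\tag{S5}$$

By (S4), $\|\Delta\|^2+\Pi_W\le2CB^2$ and $\Xi<1/n$. Each open pair contributes at least $1/n$ to $\Xi$, so no pair is open. By (S1), $|G_i|\le h_i$ for all $i$.

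It follows that $|G_e\beta_j\beta_k|\le\lambda_e/4$ for $e\notin E$, and (5) forces $\gamma_e=0$. For $j\in W$, (5) now reads $-G_j\in\lambda_j\partial|\beta_j|$, which forces $\beta_j=0$. Thus $\phi(\theta)$ is a critical point of $L+P$ in $\mathcal B$, and $\theta=\hat\theta$.

*Step 4: The global minimizer.* For active $i$, let $r_i=|\Delta_i/\phi_i^o|$. For $e=\{j,k\}\in E$ and any $\theta$,

$$|\gamma_e|(1+r_j)(1+r_k)\ge|\gamma_e^o|(1-r_e).$$

This implies $|\gamma_e|\ge|\gamma_e^o|(1-r_e-r_j-r_k)$. By the Cauchy–Schwarz inequality, $P(\theta^o)-P(\theta)\le B\|\Delta\|$ for every $\theta$.

Let $D=L(\phi)-L(\phi^o)-g^\top\Delta$. By (S3), every $\theta$ with $Q(\theta)\le Q(\theta^o)$ satisfies

$$D+\tfrac34(\Pi_W+\Pi_N)\le(B+\sqrt\Xi)\|\Delta\|.\tag{S6}$$

Convexity and (S1) give $D\ge\frac\kappa4\|\Delta\|\min(\|\Delta\|,R)$. Also $B+\sqrt\Xi\le B+\|h\|=O_p(\sqrt{q/n})\ll R$. Hence $\|\Delta\|\le R$, and (S5) follows.

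The weights are positive, so this sublevel set is compact and a global minimizer exists. It is stationary, and Step 3 proves (b).

*Step 5: Other stationary points.* Multiplying the two parts of (5) by $\gamma_e$ and $\beta_j$ gives

$$G_e\alpha_e=-\pi_e,\qquad G_j\beta_j=-\pi_j+\sum_{e\ni j}\pi_e.\tag{S7}$$

Let $\|\Delta\|\le r_n$. Then $G_e=-\partial_eP$ for $e\in E$. For $j\in V$,

$$G_j=-\partial_jP+\sum_{e\ni j,\,e\notin E}\pi_e/\beta_j,\qquad|\Delta_j/\beta_j|\le1/7.$$

Hence $G_{\mathcal A}^\top\Delta_{\mathcal A}\le2B\|\Delta\|+\frac27\Pi_N$. We bound the inactive pairs by (S7) and (S3), and the coordinates in $W$ by (S1). This gives

$$\tfrac\kappa2\|\Delta\|^2\le(G-g)^\top\Delta\le(2B+\sqrt\Xi+C\|\beta_W\|)\|\Delta\|-\big(1-\tfrac27-\tfrac14\big)\Pi_N.$$

Summing the second identity in (S7) over $W$ gives

$$\Pi_W\le2\Pi_N+\tfrac18\Pi_W+C\|\Delta\|\|\beta_W\|.$$

Together these yield $\|\Delta\|^2+\Pi_W\le C(B^2+\Xi+\|\beta_W\|^2)$. Finally, $\|\beta_W\|^2\le r_n\Pi_W/\min_W\lambda_j=o_p(1)\Pi_W$. So (S5) holds, and Step 3 proves (c). ∎

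*Normality in the Coordinates of CLZ.* Let $J$ be the Jacobian of $\theta_{\mathcal A}\mapsto\phi_{\mathcal A}$ at the truth, and let $u_i=\hat\phi_i/\phi_i^*-1$. The vector $J(\hat\theta-\theta^*)_{\mathcal A}-(\hat\phi-\phi^*)_{\mathcal A}$ vanishes off $E$. Its entry at $e=\{j,k\}$ is

$$\alpha_e^*\Big\{\frac{1+u_e}{(1+u_j)(1+u_k)}-1-u_e+u_j+u_k\Big\},$$

which is at most $C|\alpha_e^*|(u_e^2+u_j^2+u_k^2)$ in absolute value. Since $|u_i|\le2\zeta_i/(\sqrt n\tau)$, the squared norm of the vector is $O_p\{\|\alpha^*\|^2/(n^2\tau^4)\}$. This is $o_p(1/n)$ when $\|\alpha^*\|^2\ll n\tau^4$. The information for $\theta_{\mathcal A}$ is $J^\top\mathbf I_{\mathcal A}J$, whose square root is a nonrandom orthogonal matrix times $\mathbf I_{\mathcal A}^{1/2}J$. So (O3) carries over.

### S.3 Proof of Theorem 2

By (6) and Lemma 1, $\tilde\phi_i/\phi_i^*\to1$ uniformly on $V\cup E$. Hence $nB^2\le Cs(a+bd)^2/(n\tau^2)$, which gives (W1). For $j\in W$ we have $\lambda_j\ge a/(\sqrt n\zeta_j)$. For inactive $e\subset V$ we have $\mu_e\ge b/(2\sqrt n\zeta_e)$. The maxima of $\zeta$ over these two sets are $O_p(\sqrt{\log p})$ and $O_p(\sqrt{\log s})$. This gives (W2) and proves (a).

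For (b), note that

$$\lambda_j\lambda_k\lambda_{jk}=\frac{a^2b}{n^3|\tilde\alpha_{jk}|},\qquad\lambda_j\lambda_{jk}=\frac{ab|\tilde\beta_k|}{n^2|\tilde\alpha_{jk}|}.\tag{S8}$$

By Lemma 1,

$$\rho\le\max_j\sum_{k\ne j}\Big(\frac{\zeta_{jk}^3}{a\sqrt b}+\frac{2\zeta_{jk}^4}{ab}\Big)=O_p\Big(\frac p{a\sqrt b}\Big)\ll1.$$

Also $n\tau^2\gg(a+b)^2\ge(a^2b)^{2/3}\gg p$. So Theorem 1(b) applies.

For (c), the penalty at $\tilde\theta$ is at most $(ap+bp^2)/n=2\omega p^2\log p/n$. By (S1), convexity, and $\|\tilde\phi-\phi^o\|=O_p(p/\sqrt n)$, the set $\{Q\le Q(\tilde\theta)\}$ is compact, and all its points satisfy

$$\|\Delta\|\le r_n:=Cp\sqrt{\omega\log p/n}.$$

Here $r_n\ll q/\sqrt n$ because $\omega\le p$, and $r_n\ll\tau$ by (6). Also $r_n\ll\min_W\lambda_j$, because $\lambda_j\ge\omega p\log p/(\sqrt n\max_i\zeta_i)$. By Theorem 1(c), $\hat\theta$ is the only stationary point in this set.

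Convergence follows by the argument of Tseng (2001). The iterates stay in the compact set, and $Q$ decreases to a limit. Take a subsequence of sweeps along which the points reached after each block update converge. These limits share one value of $Q$, and each minimizes $Q$ over the block just updated. Consecutive limits differ in a single $\beta_j$, in which $Q$ is strictly convex, so they coincide. Their common value is stationary and hence equals $\hat\theta$. Thus $Q$ decreases to its minimum, and compactness and uniqueness give convergence of the whole sequence. ∎

### S.4 Proof of Theorem 3

Put $N=n\tau^2$. Let $V_1$ be the set of vertices covered by the cliques, and let $V_0=V\setminus V_1$. Both sets have at least $s/4$ elements. Let $\hat\theta$ be a stationary point with the oracle property, and put $G=\nabla L(\hat\phi)$. By (O1) and (5), all inactive $\hat\gamma_e$ vanish. Moreover, $G_{\mathcal A}=\mathbf I_{\mathcal A}(\hat\phi-\phi^o)_{\mathcal A}$.

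*Step 1: Normality bounds the tuning from above.* By (O2), $\pi_j=(1+o_p(1))a/n$ and $\pi_e=(1+o_p(1))b/n$, uniformly over active terms. By (S7),

$$n\tau\,G_j=-(1+o_p(1))\,a+(1+o_p(1))\,bd\,1\{j\in V_1\}.$$

For a nonrandom unit vector $w$, put $\sigma_w^2=w^\top\mathbf I_{\mathcal A}w$ and

$$X_n=\sqrt n\,w^\top\mathbf I_{\mathcal A}(\phi^o-\phi^*)_{\mathcal A}/\sigma_w,\qquad T_n=\sqrt n\,w^\top G_{\mathcal A}/\sigma_w.$$

Then $X_n\sim N(0,1)$, and $X_n+T_n\to_dN(0,1)$ by (O3). Hence $\mathrm E\{\arctan(X_n+T_n)-\arctan X_n\}\to0$. If $T_n$ has a fixed sign up to an $o_p(1)$ term, this forces $T_n\to0$ in probability.

Take $w$ proportional to the indicator of $V_0$ to obtain $sa^2\ll N$. Then use the indicator of $V_1$ to obtain $sb^2d^2\ll N$. Thus

$$s(a+bd)^2\ll N.\tag{S9}$$

By (S7), it follows that $\sqrt n\|G_{\mathcal A}\|\ll1$. Therefore $\sqrt n\|\hat\phi-\phi^o\|\ll1$ and $\sqrt n\|G-g\|\ll1$.

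*Step 2: Sparsity bounds the tuning from below.* Let $Y=\sqrt n\,\tilde\phi_{\mathcal A^c}$, and let $\Omega$ be the inverse of the $\mathcal A^c$ block of $\mathbf I^{-1}$. The eigenvalues of $\Omega$ lie in $[\kappa,\kappa^{-1}]$, and $Y\sim N(0,\Omega^{-1})$. Since $g=\mathbf I(\phi^o-\tilde\phi)$ and $g_{\mathcal A}=0$, we have $\sqrt n\,g_{\mathcal A^c}=-\Omega Y$.

Let $J\subset\mathcal A^c$ be nonrandom, with $m=|J|\to\infty$. We claim that with high probability some $i\in J$ satisfies

$$\min\{Y_i,(\Omega Y)_i\}\ge c\sqrt{\log m}.$$

We use the standard second-moment comparison (Ingster and Suslina 2003). Add $u=\sqrt{\kappa\log m}/2$ to a uniformly chosen coordinate of $Y$ in $J$. The chi-squared divergence of the resulting mixture from the law of $Y$ is

$$m^{-2}\sum_{i,i'\in J}\big(e^{u^2\Omega_{ii'}}-1\big)\le m^{-2}u^2m^{1/4}\sum_{i,i'\in J}|\Omega_{ii'}|\le\kappa^{-1}u^2m^{-1/4}\to0.$$

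Under the mixture, the chosen coordinate has $Y_i=u+O_p(1)$ and $(\Omega Y)_i\ge\kappa u+O_p(1)$. This proves the claim.

Stationarity gives $a\ge|Y_j|\,|\sqrt nG_j|$ for $j\in W$, and $2b\ge|Y_e|\,|\sqrt nG_e|$ for pairs $e\subset V_0$. Hence $a\ge c\log p$, and $b\ge c\log s$ along any subsequence on which $s\to\infty$. Along a subsequence on which $s$ is bounded, $d\log s=o(\log p)$. In both cases (S9) implies (2), which proves (a).

*Step 3: A dense competitor.* Let $\epsilon=\sqrt\kappa/16$. Let $J$ now be the set of pairs $e\subset W$ with $|Y_e|\ge\epsilon$ and $\sqrt n|g_e|\ge\epsilon$. Both variables are Gaussian with variance at least $\kappa$, so each pair fails with probability at most $1/8$. By Markov's inequality, $|J|\ge\frac12\binom{|W|}2\ge cp^2$ with probability at least $3/4$.

Put $u=2\sqrt b/\epsilon$. Change $\hat\theta$ by setting $\beta_j=u\tilde\beta_j$ for $j\in W$, and by choosing $\gamma_e$ for $e\in J$ so that $\alpha_e=-\kappa\epsilon\,\mathrm{sign}(g_e)/\sqrt n$. The change in $nL$ is at most

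$$-\kappa\epsilon^2|J|+\tfrac12\kappa\epsilon^2|J|+(1+u+u^2)\,O_p(p).$$

The change in $n$ times the penalty is at most

$$aup+b\kappa|J|/u^2=aup+\tfrac14\kappa\epsilon^2|J|.$$

Suppose that $N=O\{s(p^2d)^{2/3}\}$ along a subsequence. Then (S9) gives $a+bd\ll(p^2d)^{1/3}$, so $a\sqrt b\ll p$ and $b\ll p$. The change in $nQ$ is then at most $-\frac14\kappa\epsilon^2|J|+o_p(p^2)$. It is negative with probability at least $3/4-o(1)$, which contradicts global minimality. Hence $N\gg s(p^2d)^{2/3}$, and together with (2) this gives (3). ∎

### S.5 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Normalize the loss as $L=\|y-Z\phi\|^2/(2n)$, and put $\delta=\sqrt{\log p/n}$. By (C4), the coordinates of $\sqrt n\,g$ and $\sqrt n(\phi^o-\phi^*)$ are centered Gaussian with variance at most $1/\kappa$. So $\phi^o$ may replace $\phi^*$ in the definitions, as in S.2.

For $i\notin\mathcal F$, redefine $h_i=C_0\delta$, with $C_0$ so large that $h_i\ge|g_i|+n^{-1/2}$ for all such $i$. Then (S2), (S3), and (S6) hold as before, with $D=\|Z\Delta\|^2/(2n)$. The strong convexity of $L+P$ on $\mathcal B$ also holds, now with $R=\infty$.

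The criterion is coercive. Let $\theta$ be a global minimizer. Its total penalty is at most

$$Q(\theta^o)\le\|y-Z\phi^*\|^2/(2n)+B\|\beta^o\|\le1.$$

An open pair that meets $W$ satisfies $\pi_j\pi_k>\Lambda/(4C_0\delta)$. The sum of $\pi_j\pi_k$ over such pairs is at most $\Pi_W$. By (8), they contribute at most $4C_0^3\delta^3\Pi_W/\Lambda=o_p(1)\Pi_W$ to $\Xi$.

An open pair within $V$ must meet $V^+$. These pairs contribute at most $|V^+|\,O_p(s\log s/n)=o_p(1)\|\Delta\|^2$, and also at most $O_p(s^2/n)$. Thus (S4) holds, and $\Xi\ll1$.

By (S3) and (S6),

$$C_0\delta\,\|\Delta_{\mathcal F^c}\|_1\le\tfrac14(\Pi_W+\Pi_N)+\sqrt\Xi\,\|\Delta\|\le2(B+\sqrt\Xi)\|\Delta\|=o_p(1)\|\Delta\|.$$

So (C4) applies to $\Delta$ and gives $D\ge\frac\kappa2\|\Delta\|^2$. Now (S6) and (S4) yield $D+\|\Delta\|^2+\Pi_W\le CB^2$. Hence no pair is open, and $\|G-g\|_\infty\le C\sqrt D\ll n^{-1/2}$.

As in Step 3 of S.2, all inactive coordinates of $\theta$ vanish, and $\phi(\theta)$ is the unique minimizer of $L+P$ on $\mathcal B$. This gives uniqueness, (O1), and (O2). Finally, $\phi^o$ is exactly normal and $\sqrt n\|\mathbf I_{\mathcal A}^{1/2}\Delta_{\mathcal A}\|=\sqrt{2nD}\ll1$, which gives (O3). ∎

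*Proof of Corollary 2.* (a) Since $\tau=O(1)$, the signal condition implies $n\gg s^3d^2(\log p)^4$. This gives $s^2\ll n$ and $a\ge b\gg\log p$. The signal condition also gives $n\tau^2\gg s\log p$. Conditions (W1) and (W2) follow as in S.3. Since $a^2b=\omega^3n(\log p)^2$, identity (S8) gives (8).

(b) Since $s\tau_\beta^2=O(1)$, we have $s^2\log s\ll n$ and $\log p\ll n$. With high probability, all active weights are at most $2n^{-4}$, so $B=O(s^{3/2}n^{-5/2})$. The weights on $W$ and on inactive pairs within $V$ are at least $n^9$, and every weight is at least $n^{-4}$. Hence (W1) and (W2) hold, and $\Lambda\ge n$. ∎
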